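\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathbb{F}_p}
\newcommand{\G}{\mathcal{G}_k}
\newcommand{\En}{\mathsf{E}}

\begin{document}
\title{Power Residue Matrices beyond the Square-Root Bottleneck\\ after Deleting Columns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Satake and Gu showed that the generalized Paley graph conjecture implies the restricted isometry property (RIP) beyond the square-root bottleneck for the $M\times p$ partial Fourier matrices given by $k$-th power residues modulo a prime $p$, where $k$ is at most a small power of $p$. We prove unconditional results for column submatrices of these matrices. For every large prime and $p^{1/2}\le k\le p^{1-\varepsilon}$, almost every choice of $M^{1+b}$ columns has RIP of order $M^{1/2+a}$ if $a,b>0$ and $a+b<1/442$. For each large $M$ and all but polynomially many admissible primes, almost every choice of $M^C$ columns has RIP of order $M^{1-\varepsilon}$. For each fixed odd prime $k$ and a positive proportion of primes $p$, the whole matrix satisfies an upper isometry bound at sparsity $\Omega(\sqrt{kM})$, and RIP of this order holds once a fixed fraction of the columns is deleted using $O(\log^2p)$ random bits. The two-sided property for the whole matrices remains open.
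\end{abstract}

\section{Introduction}
Compressed sensing recovers a sparse vector from few linear measurements. The standard sufficient condition on the measurement matrix is the following.

\begin{definition}[Restricted isometry property, RIP]
A complex $M\times N$ matrix $\Phi$ has the \emph{$(K,\delta)$-RIP} if
\[
(1-\delta)\|f\|^2\le\|\Phi f\|^2\le(1+\delta)\|f\|^2
\]
whenever $f\in\mathbb{C}^N$ has at most $K$ non-zero entries. Here $\|\cdot\|$ is the $\ell_2$ norm.
\end{definition}

If $\delta<\sqrt2-1$, then $\ell_1$ minimization recovers all vectors with at most $K/2$ non-zero entries \cite{Ca}. For unit columns, the \emph{coherence} $\mu(\Phi)$ is the largest modulus of an inner product of two different columns. Gershgorin's theorem gives the $(K,K\mu(\Phi))$-RIP. Since $\mu(\Phi)\gg M^{-1/2}$ when $N\ge2M$ \cite{We}, this argument stops at $K=O(\sqrt M)$, the \emph{square-root bottleneck}.

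Bourgain, Dilworth, Ford, Konyagin and Kutzarova \cite{BDFKK} gave the first explicit matrices beyond the bottleneck. K\"ummerle and Mixon \cite{KM} recently reached $K=M^{2/3-o(1)}$. Both papers select columns from a larger algebraic frame.

Much less is known for power residues modulo primes. The Paley matrix is conjectured to break the bottleneck \cite{BFMW}, and this was proved conditionally in \cite{BMM}. Satake and Gu \cite{SG} considered the matrix $\Phi_p^{(k)}$ formed by the rows of the $p\times p$ Fourier matrix indexed by the $k$-th powers (Definition~\ref{def}). It has
\[
M=(p+k-1)/k
\]
rows, so its compression ratio is about $k$. Assuming the generalized Paley graph conjecture, they proved RIP of order $M^\gamma$, $\gamma>1/2$, for $k$ up to a small power of $p$. That conjecture asks for a power saving in $\sum_{s\in S,t\in T}\chi(s-t)$ for non-trivial characters $\chi$ and arbitrary sets of size above $p^\alpha$. As far as we know it is open for every $\alpha<1/2$. Cochrane's recent theorem \cite{Co} shows that the trivial bound is not attained for sets of size at least $10p^{2/5}$, but gives no power saving. The usual coherence bound gives only the order $\sqrt p/k\approx\sqrt{M/k}$.

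\begin{problem}\label{prob}
Show, with no unproved hypothesis, that $\Phi_p^{(k)}$ or a wide column submatrix of it breaks the square-root bottleneck.
\end{problem}

We solve the submatrix form of Problem~\ref{prob} in three ranges of $k$; see Table~\ref{tab}. Write $\Phi_p^{(k)}[\Omega]$ for the submatrix with columns indexed by $\Omega\subset\F$.

\begin{table}[ht]
\centering\small
\begin{tabular}{|c|c|c|c|c|}\hline
Ref. & $k$ & Columns & $K$ & Conditions\\\hline
\cite{BMM} & $2$ & all & $M^\gamma$, $\gamma>1/2$ & conditional\\
\cite{SG} & at most a small power of $p$ & all & $M^\gamma$, $\gamma>1/2$ & conditional\\\hline
Theorem~\ref{thA} & $p^{1/2}\le k\le p^{1-\varepsilon}$ & $M^{1+b}$, random & $M^{1/2+a}$ & $a+b<1/442$\\
Theorem~\ref{thB} & $(p-1)/(M-1)$ & $M^C$, random & $M^{1-\varepsilon}$ & all but $M^{O(1)}$ primes\\
Theorem~\ref{thC} & fixed odd prime & $\approx\rho p$, random & $\Omega(\sqrt{kM})$ & positive density of $p$\\\hline
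\end{tabular}
\caption{RIP of power residue matrices modulo primes.}\label{tab}
\end{table}

\begin{theorem}\label{thA}
Let $\varepsilon,a,b>0$ with $a+b<1/442$. There is $c>0$ such that the following holds for every sufficiently large prime $p$ and every $k\mid(p-1)$ with $p^{1/2}\le k\le p^{1-\varepsilon}$. Put $N=\lfloor M^{1+b}\rfloor$. For all but a proportion $4N^{-2}$ of the $N$-element sets $\Omega\subset\F$, the matrix $\Phi_p^{(k)}[\Omega]$ has the $(M^{1/2+a},M^{-c})$-RIP.
\end{theorem}

\begin{theorem}\label{thB}
Let $C>1$ and $0<\varepsilon<1$. There are $c,D>0$ such that the following holds for every sufficiently large integer $m$ and all primes $p\equiv1\pmod m$, with at most $m^D$ exceptions. Put $k=(p-1)/m$, so that $M=m+1$, and put $N=\lfloor M^C\rfloor$. For all but a proportion $O(1/N)$ of the $N$-element sets $\Omega\subset\F$, the matrix $\Phi_p^{(k)}[\Omega]$ has the $(M^{1-\varepsilon},M^{-c})$-RIP.
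\end{theorem}

For $F\in\F[X]$ and $0<\rho<1$, let $\Omega_F$ be the set of $x\in\F$ with $F(x)\in\{0,1,\dots,\lfloor\rho p\rfloor-1\}$.

\begin{theorem}\label{thC}
Let $0<\rho<1$ and $0<\varepsilon<1-\sqrt\rho$. There is $\kappa>0$, depending only on $\varepsilon$, such that for every odd prime $k$ the following hold for a set of primes $p\equiv1\pmod k$ of positive lower density.
\begin{enumerate}
\item[$1)$] $\|\Phi_p^{(k)}f\|^2\le(2+\varepsilon)\|f\|^2$ whenever $f$ has at most $\kappa\sqrt p$ non-zero entries.
\item[$2)$] There is $t=O_\varepsilon(k^2\log p)$ such that, for all but a proportion $o(1)$ of the polynomials $F$ of degree less than $t$, we have $|\Omega_F|=(\rho+o(1))p$ and $\Phi_p^{(k)}[\Omega_F]$ has the $(\kappa\sqrt p,\sqrt\rho+\varepsilon)$-RIP.
\end{enumerate}
\end{theorem}

Since $\sqrt p\approx\sqrt{kM}$ and $\kappa$ is independent of $k$, Theorem~\ref{thC} exceeds the bottleneck by an arbitrarily large constant factor. With $\rho=1/9$ and $\varepsilon=1/20$, the RIP constant is below $\sqrt2-1$ and the compression ratio is about $k/9$.

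These results fall short of making the theorem of \cite{SG} unconditional. The two-sided bounds need columns to be deleted, and we have no deterministic polynomial-time rule for the deletion. We also do not treat $k=p^\beta$ with $0<\beta<1/2$. In particular, we do not improve the explicit construction of \cite{KM}.

There are two main ingredients. The first is a fourth moment estimate, valid for every multiplicative subgroup of order at most $\sqrt p$, with a power saving over the estimate that corresponds to the bottleneck. It uses Lewko's incidence theorem \cite{Le} and Shkredov's eigenvalue method \cite{Sh}, together with a dilation argument for the small subsets on which that method gains nothing. The second is that, for a positive proportion of primes, the Gauss sums of order $k$ imitate the uniform cyclotomy of extension fields \cite{BMW}. The Gram matrix is then dominated by a graph with very small non-trivial positive eigenvalues. A graph of this type over $\F^4$ is used in \cite{KM}, where entrywise absolute values are also taken, and is analysed there by incidence geometry. Theorem~\ref{thB} needs only a standard norm argument (cf.\ \cite{KS}) and the sampling lemma used for Theorem~\ref{thA}.

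Section~\ref{s2} collects the results we quote, Section~\ref{s3} defines the matrices, and Section~\ref{s4} contains the proofs.

\section{Preliminaries}\label{s2}

\subsection{Characters and Gauss sums}
Put $\psi(x)=e^{2\pi ix/p}$. For $k\mid(p-1)$, let $H$ be the group of non-zero $k$-th powers, $m=|H|=(p-1)/k$, and
\[
\G(a)=\sum_{x\in\F}\psi(ax^k)=1+k\sum_{h\in H}\psi(ah).
\]
Write $G(\chi)=\sum_x\chi(x)\psi(x)$ and $J(\chi,\chi')=\sum_x\chi(x)\chi'(1-x)$. If $\chi$ has order $k$ and $a\ne0$, then \cite{BEW}
\begin{equation}\label{gauss}
\G(a)=\sum_{j=1}^{k-1}\bar\chi^j(a)G(\chi^j),\qquad |G(\chi^j)|=\sqrt p\quad(1\le j\le k-1).
\end{equation}
If moreover $k$ is odd, then $G(\chi)G(\bar\chi)=p$, and $J(\chi,\chi^j)=G(\chi)G(\chi^j)/G(\chi^{j+1})$ for $1\le j\le k-2$.

\begin{theorem}[\cite{BGK}]\label{bgk}
For each $\varepsilon>0$ there is $c>0$ such that $|\sum_{h\in H}\psi(ah)|\ll_\varepsilon p^{-c}m$ whenever $m>p^\varepsilon$ and $a\ne0$.
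\end{theorem}

\subsection{Hecke characters and roots of unity}
Let $k$ be an odd prime. For a prime ideal $\mathfrak p\nmid k$ of $\mathbb{Q}(e^{2\pi i/k})$, let $\chi_{\mathfrak p}$ be the $k$-th power residue character of its residue field.

\begin{theorem}[Weil \cite{Wei}; Hecke, see {\cite[Ch.~XV]{La}}]\label{hecke}
For $1\le j\le k-2$, the map $\lambda_j(\mathfrak p)=-J(\chi_{\mathfrak p},\chi_{\mathfrak p}^j)/\sqrt{N\mathfrak p}$ defines a unitary Hecke character whose archimedean components have the form $(z/|z|)^n$. Every non-trivial Hecke character $\lambda$ with archimedean components of this form satisfies $\sum_{N\mathfrak p\le x}\lambda(\mathfrak p)=o(x/\log x)$.
\end{theorem}

\begin{theorem}[\cite{Ma}]\label{mann}
Suppose $\sum_{i=1}^n\pm\zeta_i=0$, where the $\zeta_i$ are complex roots of unity and no proper non-empty subsum vanishes. Then $(\zeta_i/\zeta_j)^Q=1$ for all $i,j$, where $Q$ is the product of the primes up to $n$.
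\end{theorem}

\subsection{An incidence theorem}
The following estimate is due to Lewko. Miao and Xie \cite{MX} independently obtained a similar one.

\begin{theorem}[{\cite[Theorem 1]{Le}}]\label{st}
The number of incidences between $n$ points and $l$ lines in $\F^2$ is at most $3(nl)^{2/3}+n+l+nl/p$.
\end{theorem}

\subsection{Flat RIP and limited independence}
For a matrix with columns $\phi_x$, put $v_I=\sum_{x\in I}\phi_x$. The matrix has the \emph{$(K,\theta)$-flat RIP} if $|\langle v_I,v_J\rangle|\le\theta\sqrt{|I||J|}$ for all disjoint $I,J$ of size at most $K$.

\begin{proposition}[\cite{BFMW,BDFKK}]\label{flat}
For unit columns and $K\ge2$, the $(K,\theta)$-flat RIP implies the $(K,O(\theta\log K))$-RIP.
\end{proposition}

\begin{proposition}[\cite{BR}]\label{br}
Let $t\ge4$ be even, and let $X$ be a sum of $t$-wise independent random variables with values in $[0,1]$. Then for $u>0$,
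\[
\Pr[|X-\mathbb EX|\ge u]\le8\left(\frac{t\,\mathbb EX+t^2}{u^2}\right)^{t/2}.
\]
\end{proposition}

\section{Construction of matrices}\label{s3}

\begin{definition}[\cite{SG}]\label{def}
The matrix $\Phi_p^{(k)}$ has rows indexed by $\{0\}\cup H$ and columns $\phi_x$, $x\in\F$, where
\[
\phi_x(0)=1/\sqrt p,\qquad \phi_x(h)=\sqrt{k/p}\;\psi(hx)\quad(h\in H).
\]
\end{definition}

Thus $M=m+1$ and $\langle\phi_x,\phi_y\rangle=\G(x-y)/p$. In particular the columns are unit vectors. Let $\Delta$ be the Gram matrix minus the identity, and let $\Delta_T$ be its principal submatrix on $T\subset\F$. The matrix $\Phi_p^{(k)}[\Omega]$ has the $(K,\delta)$-RIP exactly when $\|\Delta_T\|\le\delta$ for all $T\subset\Omega$ with $|T|\le K$. By \eqref{gauss}, all entries of $\Delta$ have modulus at most $k/\sqrt p$. If $k$ is odd, then $-1\in H$ and $\Delta$ is real symmetric.

\begin{remark}\label{moment}
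Let $\Lambda_q(H)$ be the least number such that
\[
\Bigl(\frac1p\sum_{x\in\F}\Bigl|\sum_{h\in H}v_h\psi(hx)\Bigr|^q\Bigr)^{1/q}\le\Lambda_q(H)\|v\|\qquad(v\in\mathbb C^H).
\]
Since $k/p<1/m$, Minkowski's inequality gives
\begin{equation}\label{B}
\frac1p\sum_{x\in\F}|\langle\phi_x,v\rangle|^q\le B^q\|v\|^q\qquad(v\in\mathbb C^M),
\end{equation}
with $B=(1+\Lambda_q(H))/\sqrt m$.
\end{remark}

\begin{remark}
By Ford's theorem \cite[Theorem 7]{Fo}, for $\varepsilon<1/2$ a positive proportion of primes admit a divisor $k$ as in Theorem~\ref{thA}.
\end{remark}

\section{Proof of theorems}\label{s4}
We write $X\lesssim Y$ if $X\le C(\log 2m)^CY$ for an absolute constant $C$. The main theorems rest on two deterministic statements, proved in Sections~\ref{s43} and~\ref{s44}.

\begin{theorem}\label{th4}
If $m\le\sqrt p$, then $\Lambda_4(H)^4\lesssim m^{110/221}=m^{1/2-1/442}$.
\end{theorem}

\begin{theorem}\label{thnorm}
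Let $k$ be an odd prime and $0<\eta<1$. For a set of primes $p\equiv1\pmod k$ of positive lower density,
\begin{equation}\label{norm}
\|\Delta_T\|\le1+\eta+3|T|/\sqrt p\qquad\text{for every }T\subset\F.
\end{equation}
\end{theorem}

\subsection{Two key lemmas}
The first lemma is related to results on independent heavy-tailed columns \cite{GLPT}. Keeping the coherence as a separate parameter lets us work with only four moments.

\begin{lemma}\label{heavy}
Suppose \eqref{B} holds for some $q\ge4$ and $B>0$. Let $2\le K\le N\le p$ be integers and put $W=BK^{1/2}(N/K)^{1/q}$. With probability at least $1-4N^{-2}$, a uniformly random $N$-element set $\Omega$ gives a matrix $\Phi_p^{(k)}[\Omega]$ with the $(K,\delta)$-RIP, where
\[
\delta\ll(\mu+W+W^2)\log^2N
\]
and $\mu$ is the coherence of $\Phi_p^{(k)}[\Omega]$.
\end{lemma}

\begin{proof}
Put $\ell=\lceil3\log_2N\rceil$. For non-empty $I\subset\F$ and $n\ge1$, let
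\[
T(I,n)=\{x\notin I:|\langle\phi_x,v_I\rangle|>B(6N/n)^{1/q}\|v_I\|\}.
\]
By \eqref{B}, $|T(I,n)|\le pn/(6N)$. A given set of size $j$ lies in $\Omega$ with probability at most $(N/p)^j$. Hence
\[
\Pr[I\subset\Omega,\ |T(I,n)\cap\Omega|\ge n]\le\binom{|T(I,n)|}{n}(N/p)^{|I|+n}\le(N/p)^{|I|}2^{-n}.
\]
The sum over all $I$ and all $n\ge\ell|I|$ is at most $\sum_{i\ge1}2N^{-2i}\le4N^{-2}$. Assume that none of these events occurs.

Let $I,J\subset\Omega$ be disjoint with $|J|\le K$. For $n\ge\ell|I|$, the $n$-th largest of the numbers $|\langle\phi_x,v_I\rangle|$, $x\in J$, is at most $B(6N/n)^{1/q}\|v_I\|$. Also $\sum_{n\le K}n^{-2/q}\le2K^{1-2/q}$. So there is $J'\subset J$ with
\begin{equation}\label{exc}
|J'|\le\ell|I|,\qquad\sum_{x\in J\setminus J'}|\langle\phi_x,v_I\rangle|^2\le9W^2\|v_I\|^2.
\end{equation}
This is also true for empty $I$. Taking $I=\{y\}$, we get
\begin{equation}\label{row}
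\sum_{x\in J}|\langle\phi_x,\phi_y\rangle|^2\le\sigma^2:=\ell\mu^2+9W^2\qquad(y\in\Omega\setminus J).
\end{equation}

Let $\theta$ be least such that $\Phi_p^{(k)}[\Omega]$ has the $(K,\theta)$-flat RIP. For $I\subset\Omega$ with $|I|\le K$ and a uniformly random partition $I=I_1\cup I_2$,
\begin{equation}\label{vI}
\|v_I\|^2=|I|+4\,\mathbb E\langle v_{I_1},v_{I_2}\rangle\le(1+2\theta)|I|.
\end{equation}

Now take disjoint non-empty $I,J\subset\Omega$ with $|I|\le|J|\le K$. Form $I'\subset I$ by keeping each element independently with probability $s=1/(16\ell)$. By \eqref{row}, the mean of $\sum_{x\in J}|\langle\phi_x,v_I-v_{I'}/s\rangle|^2$ is at most $|I|\sigma^2/s$. By Markov's inequality, some $I'$ satisfies
\[
|I'|\le4s|I|,\qquad\sum_{x\in J}|\langle\phi_x,v_I-v_{I'}/s\rangle|^2\le2|I|\sigma^2/s.
\]
Apply \eqref{exc} to $I'$ and $J$. The resulting set has $|J'|\le|J|/4$. We bound its contribution by the definition of $\theta$, and that of $J\setminus J'$ by the Cauchy--Schwarz inequality:
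\[
|\langle v_J,v_I\rangle|\le\frac\theta2\sqrt{|I||J|}+\sqrt{|J|}\Bigl(\sigma\sqrt{2|I|/s}+3W\|v_{I'}\|/s\Bigr).
\]
Using \eqref{vI} for $I'$ and maximizing over $I,J$ gives
\[
\theta\le\theta/2+6\sigma\sqrt\ell+24W\sqrt{\ell(1+2\theta)}.
\]
Hence $\theta\ll\ell(\mu+W+W^2)$, and Proposition~\ref{flat} completes the proof.
\end{proof}

The second lemma uses Maurey's empirical method, as in \cite{RV}, and loses no logarithms.

\begin{lemma}\label{light}
Fix an odd $k\ge3$, $0<\rho<1$ and $0<\eta<1/10$. Suppose that $p$ is large and \eqref{norm} holds. Put
\[
K=\lfloor\eta^2\sqrt p/12\rfloor,\qquad s=\lceil4k^2\eta^{-2}\log p\rceil,\qquad V=1+2\eta+\sqrt{2\eta}.
\]
For all but a proportion $o(1)$ of the polynomials $F$ of degree less than $t=10s$, the matrix $\Phi_p^{(k)}[\Omega_F]$ has the $(K,\delta)$-RIP with $\delta=\eta+\sqrt{(\rho+\eta)V^2+\eta}$.
\end{lemma}

\begin{proof}
Put $K'=\lceil K/\eta\rceil\le2K/\eta$. By \eqref{norm}, $\|\Delta_T\|\le1+2\eta$ when $|T|\le K+K'$. For $y\in\mathbb R^{\F}$, fix a set $T_y$ of $K'$ coordinates where $|y|$ is largest. Let $\mathcal Y$ consist of the vectors
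\begin{equation}\label{maurey}
y=\frac{\sqrt K}{s}\,\Delta(X_1+\dots+X_s),\qquad X_i\in\{0\}\cup\{\pm e_x:x\in\F\},
\end{equation}
that satisfy $\|y|_{T_y}\|\le V$. Here $e_x$ is a standard basis vector. We have $|\mathcal Y|\le(2p+1)^s$ and $\|y\|_\infty^2\le\beta:=k^2K/p\le k^2p^{-1/2}$.

Let $f$ be a real unit vector with at most $K$ non-zero entries. We claim that some $y\in\mathcal Y$ satisfies
\begin{equation}\label{approx}
\|y-\Delta f\|_\infty\le\eta/\sqrt K.
\end{equation}
Since $\|f\|_1\le\sqrt K$, we can choose independent $X_i$ with mean $f/\sqrt K$ in \eqref{maurey}. By Hoeffding's inequality, a given coordinate violates \eqref{approx} with probability at most $2\exp(-s\eta^2/(2K\beta))\le2p^{-2}$. So some outcome $y$ satisfies \eqref{approx}. It belongs to $\mathcal Y$, because $\|y|_{T_y}\|\le1+2\eta+\eta\sqrt{K'/K}\le V$.

For random $F$, the events $x\in\Omega_F$ are $t$-wise independent and have probability at most $\rho$. Fix $y\in\mathcal Y$ and apply Proposition~\ref{br} to $\beta^{-1}\sum_{x\in T_y\cap\Omega_F}y_x^2$, with $u=\eta/\beta$. As $V<2$, the inequality
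\begin{equation}\label{good}
\sum_{x\in T_y\cap\Omega_F}y_x^2\le\rho V^2+\eta
\end{equation}
fails with probability at most
\[
8\bigl((4t\beta+t^2\beta^2)/\eta^2\bigr)^{t/2}\le8p^{-t/5}=8p^{-2s}.
\]
Hence, with probability $1-o(1)$, \eqref{good} holds for all $y\in\mathcal Y$.

Assume this. Let $f$ be a real unit vector supported on $S\subset\Omega_F$ with $|S|\le K$, and take $y$ as in \eqref{approx}. Outside $T_y$ we have $y_x^2\le V^2/K'$. Therefore $\|y|_S\|^2\le(\rho+\eta)V^2+\eta$, and $\|(\Delta f)|_S\|\le\delta$. Since $\Delta$ is real symmetric, $\|\Delta_S\|\le\delta$.
\end{proof}

\subsection{Proofs of Theorems \ref{thA}, \ref{thB} and \ref{thC}}

\begin{proof}[Proof of Theorem~\ref{thA}]
Here $p^{\varepsilon/2}<m\le\sqrt p$. By Theorem~\ref{th4} and Remark~\ref{moment}, \eqref{B} holds with $q=4$ and $B^4\lesssim m^{-3/2-1/442}$. For $K=\lfloor M^{1/2+a}\rfloor$ we obtain
\[
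W^4=B^4KN\lesssim M^{a+b-1/442}.
\]
By Theorem~\ref{bgk}, the coherence of $\Phi_p^{(k)}$ is $O_\varepsilon(p^{-c'})$ for some $c'>0$. Now apply Lemma~\ref{heavy}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thB}]
Fix an even integer $q=2r\ge\max\{12C,4C/\varepsilon\}$. Call $p$ exceptional if $p<N$, or if $p$ divides the norm from $\mathbb Q(e^{2\pi i/m})$ to $\mathbb Q$ of a non-zero number
\[
\zeta_1+\dots+\zeta_r-\zeta_{r+1}-\dots-\zeta_q,\qquad\zeta_i^m=1.
\]
Each norm has modulus at most $q^m$, so there are at most $N+m^{q+1}\log_2q$ exceptional primes.

For any other $p\equiv1\pmod m$, reduction modulo a prime ideal above $p$ identifies the $m$-th roots of unity with $H$. Every relation $h_1+\dots+h_r=h_{r+1}+\dots+h_q$ in $H$ then lifts to $\mathbb C$. Let $Q$ be the product of the primes up to $q$, and let $U=\{h\in H:h^Q=1\}$. By Theorem~\ref{mann}, the indices of such a relation split into blocks of size at least two, with the $h_i$ in each block lying in a single coset of $U$.

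Let $\|v\|=1$. For a block of size $j\ge2$,
\[
\sum_{L\in H/U}\Bigl(\sum_{h\in L}|v_h|\Bigr)^j\le\Bigl(\sum_{L\in H/U}\Bigl(\sum_{h\in L}|v_h|\Bigr)^2\Bigr)^{j/2}\le Q^{j/2}.
\]
Expanding the $q$-th moment and summing over the at most $q^q$ partitions gives $\Lambda_q(H)\le q\sqrt Q$. Thus $B\ll_qM^{-1/2}$. For $K=\lfloor M^{1-\varepsilon}\rfloor$ we get $W\ll_qM^{-\varepsilon/4}$.

By \eqref{B}, for each $y$ at most $O_q(pM^{-q/4})=O_q(pN^{-3})$ elements $x$ satisfy $|\langle\phi_x,\phi_y\rangle|>M^{-1/4}$. The expected number of such pairs of distinct elements in $\Omega$ is $O_q(1/N)$. So $\mu\le M^{-1/4}$ with probability $1-O_q(1/N)$, and Lemma~\ref{heavy} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thC}]
As $\eta\to0$, the constant $\delta$ in Lemma~\ref{light} tends to $\sqrt\rho$, uniformly in $\rho$. Choose $\eta<\min\{1/10,\varepsilon/2\}$, depending only on $\varepsilon$, so that $\delta\le\sqrt\rho+\varepsilon$. Put $\kappa=\eta^2/12$ and take the sufficiently large primes supplied by Theorem~\ref{thnorm}. Then 1) follows from \eqref{norm}. The RIP in 2) is Lemma~\ref{light}, and the size of $\Omega_F$ follows from pairwise independence and Chebyshev's inequality.
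\end{proof}

\subsection{Proof of Theorem \ref{th4}}\label{s43}
Assume $m\le\sqrt p$. In this subsection, norms of functions on $\F$ use counting measure. For $A\subset H$, put $r=1_A*1_{-A}$ and
\[
\En(A)=\sum_xr(x)^2,\qquad\En_3(A)=\sum_xr(x)^3.
\]
Thus $\En(A)$ counts the \emph{additive quadruples} $a-b=c-d$ in $A$.

\begin{lemma}\label{third}
For every $Y\subset\F$ we have $\|1_H*1_Y\|_3^3\lesssim m|Y|^2$. In particular, $\En_3(A)\lesssim m|A|^2$.
\end{lemma}

\begin{proof}
Put $g=1_H*1_Y$ and $X=\{x:g(x)\ge\tau\}$. Apply Theorem~\ref{st} to the points $X\times H$ and the $m|Y|$ distinct lines $v=h(u-y)$, with $h\in H$ and $y\in Y$. Each pair $(x,y)\in X\times Y$ with $x-y\in H$ gives $m$ incidences, so
\[
\tau|X|\le3(m|X|^2|Y|^2)^{1/3}+|X|+|Y|+m|X||Y|/p.
\]
Put $\tau_0=4(1+m|Y|/p)$. For $\tau_0\le\tau\le\min\{m,|Y|\}$ we deduce
\[
|X|\ll m|Y|^2/\tau^3+|Y|/\tau\ll m|Y|^2/\tau^3.
\]
Since $g\le\min\{m,|Y|\}$, dyadic summation handles the values $g\ge\tau_0$. The smaller values contribute at most $\tau_0^2m|Y|\ll m|Y|^2$, because $m^2|Y|\le p^2$.
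\end{proof}

The next lemma is Shkredov's eigenvalue argument \cite{Sh}, with Lemma~\ref{third} as input.

\begin{lemma}\label{large}
For $A\subset H$ we have $\En(A)^{13}\lesssim m^7|A|^{25}$.
\end{lemma}

\begin{proof}
Put $\alpha=|A|\ge1$ and $\En_3=\En_3(A)$. Choose a dyadic $\tau$ so that the symmetric set $D=\{x:\tau\le r(x)<2\tau\}$ satisfies $\tau^2|D|\gtrsim\En(A)$. Define matrices on $A\times A$ by
\[
P(a,b)=1_D(a-b),\qquad R(a,b)=r(a-b).
\]
The matrix $R$ is positive semidefinite, and $R\ge\tau P$ entrywise. The top eigenvalue $\nu$ of $P$ is at least $\tau|D|/\alpha$ and has a non-negative unit eigenvector $f$. Hence
\[
\operatorname{tr}(P^2R)\ge\nu^2\langle Rf,f\rangle\ge\tau\nu^3\ge\tau^4|D|^3/\alpha^3.
\]
Let $C(x,y)$ count the $a\in A$ with $a+x,a+y\in A$. Then $\sum_{x,y}C(x,y)^2=\En_3$ and $\operatorname{tr}(P^2R)=\sum_{x,y\in D}r(x-y)C(x,y)$. By the Cauchy--Schwarz inequality,
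\begin{equation}\label{eig}
\tau^8|D|^6\alpha^{-6}\le\En_3\sum_{x,y\in D}r(x-y)^2\le\frac{\En_3}{\tau}\sum_{y\in D}\sum_zr(y+z)r(z)^2.
\end{equation}

For dyadic $w$, put $Z=\{z:w\le r(z)<2w\}$, so that $w^2|Z|^{2/3}\le\En_3^{2/3}$. H\"older's inequality and Lemma~\ref{third} give
\begin{align*}
\sum_{y\in D}\sum_{z\in Z}r(y+z)&=\langle1_A*1_{-D},1_A*1_Z\rangle\\
&\le\|1_A*1_{-D}\|_1^{1/2}\,\|1_A*1_{-D}\|_3^{1/2}\,\|1_A*1_Z\|_3\\
&\lesssim\alpha^{1/2}m^{1/2}|D|^{5/6}|Z|^{2/3}.
\end{align*}
Multiplying by $4w^2$, summing over $w$ and inserting in \eqref{eig}, we find
\[
\tau^9|D|^{31/6}\lesssim\alpha^{13/2}m^{1/2}\En_3^{5/3}.
\]
Finally, multiply by $(\tau^3|D|)^{4/3}\le\En_3^{4/3}$ to get
\[
(\tau^2|D|)^{13/2}\lesssim\alpha^{13/2}m^{1/2}\En_3^3\lesssim\alpha^{25/2}m^{7/2}.\qedhere
\]
\end{proof}

When $|A|\approx\sqrt m$, Lemma~\ref{large} is no better than the trivial bound $|A|^3$. We treat such sets by dilating their additive quadruples inside $H$.

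\begin{lemma}\label{small}
For $A\subset H$ we have $\En(A)^4\lesssim m^{19/13}|A|^9$.
\end{lemma}

\begin{proof}
Put $\alpha=|A|\ge1$ and $E=\En(A)$. Repeatedly remove an element $a$ with $\sum_{b\in A}r(a-b)<E/(8\alpha)$, recomputing $A$ and $r$ after each removal. Each step destroys fewer than $E/(2\alpha)$ additive quadruples. The final set, still called $A$, therefore satisfies
\[
E/2\le\En(A)\le E,\qquad\sum_{b\in A}r(a-b)\ge E/(8\alpha)\quad(a\in A).
\]

For $h\in H$, put $A_h=\{u\in A:hu\in A\}$. Let $n_h(d)$ be the number of points of $A\times A$ on the line $v=hu-d$. Then
\[
\frac{|A_h|E}{8\alpha}\le\sum_{u,b\in A}r(hu-b)=\sum_dr(d)n_h(d)\le\|r\|_{3/2}\|n_h\|_3.
\]
Since $\|r\|_{3/2}^3\le\|r\|_1\|r\|_2^2\le\alpha^2E$, it follows that
\begin{equation}\label{Ah}
|A_h|^3\ll\alpha^5E^{-2}\|n_h\|_3^3.
\end{equation}

The set $A\times A$ has at most $\alpha^2\le p$ points, and a line contains at most $\alpha$ of them. By Theorem~\ref{st}, for $4\le\tau\le\alpha$ the number of lines containing at least $\tau$ of these points is $O(\alpha^4/\tau^3+\alpha^2/\tau)=O(\alpha^4/\tau^3)$. At most $\alpha^2$ elements $h$ have $A_h\ne\emptyset$, and $\|n_h\|_1\le\alpha^2$ for each of them. So the terms with $n_h(d)<4$ contribute $O(\alpha^4)$ to $\sum_{h:A_h\ne\emptyset}\|n_h\|_3^3$, and the whole sum is $\lesssim\alpha^4$. By \eqref{Ah},
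\[
\sum_{h\in H}|A_h|^3\lesssim\alpha^9E^{-2}.
\]

The group $H$ acts freely by dilation on the additive quadruples of $H$. There are $\En(H)/m$ orbits, and $\En(H)/m\lesssim m^{19/13}$ by Lemma~\ref{large}. If an additive quadruple and its dilate by $h$ both lie in $A^4$, then the quadruple lies in $A_h^4$, which leaves at most $|A_h|^3$ possibilities. The Cauchy--Schwarz inequality over the orbits gives
\[
\frac{E^2}{4}\le\frac{\En(H)}{m}\sum_{h\in H}|A_h|^3\lesssim m^{19/13}\alpha^9E^{-2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th4}]
The product of the bounds in Lemmas~\ref{large} and~\ref{small} is $\En(A)^{17}\lesssim m^{110/13}|A|^{34}$. Thus
\begin{equation}\label{energy}
\En(A)\lesssim m^{110/221}|A|^2\qquad(A\subset H).
\end{equation}
Let $\|v\|=1$. For $0\le j\le\log_2m$, the set $A^{(j)}=\{h:2^{-j-1}<|v_h|\le2^{-j}\}$ has at most $4^{j+1}$ elements. By orthogonality and \eqref{energy},
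\[
\frac1p\sum_x\Bigl|\sum_{h\in A^{(j)}}v_h\psi(hx)\Bigr|^4\le2^{-4j}\En(A^{(j)})\lesssim m^{110/221}.
\]
The remaining coefficients have modulus at most $1/m$, so their exponential sum is bounded by $1$. Minkowski's inequality finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thnorm}}\label{s44}

\begin{lemma}\label{uniform}
Let $k$ be an odd prime and $0<\eta<1$. For a set of primes $p\equiv1\pmod k$ of positive lower density, there is $c\in\F^*$ such that
\begin{equation}\label{period}
\bigl|\G(a)-\sqrt p\,(1-k1_{cH}(a))\bigr|\le\eta\sqrt p\qquad(a\ne0).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Gamma$ be the closed subgroup of $(S^1)^{k-2}$ defined by the multiplicative relations among the Hecke characters $\lambda_1,\dots,\lambda_{k-2}$. By Theorem~\ref{hecke} and Weyl's criterion, the vectors $(\lambda_j(\mathfrak p))_j$ equidistribute in $\Gamma$. Every neighbourhood of the identity has positive Haar measure. Prime ideals of degree above one have density zero, and at most $k-1$ prime ideals lie above a rational prime. Hence, for a set of primes $p\equiv1\pmod k$ of positive lower density, some character $\chi$ of $\F^*$ of order $k$ satisfies
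\[
|-J(\chi,\chi^j)/\sqrt p-1|\le\eta':=\eta/(3k^2)\qquad(1\le j\le k-2).
\]

Put $\gamma_j=-G(\chi^j)/\sqrt p$, so that $|\gamma_j|=1$. The last display says that $|\gamma_1\gamma_j-\gamma_{j+1}|\le\eta'$. Therefore $|\gamma_j-\gamma_1^j|\le k\eta'$ for $1\le j\le k-1$. Since $\gamma_1\gamma_{k-1}=1$, we also have $|\gamma_1^k-1|\le k\eta'$. So $\gamma_1$ is within $2\eta'$ of a $k$-th root of unity, which we write as $\chi(c)$. It follows that $|\gamma_j-\chi^j(c)|\le3k\eta'$. Now \eqref{period} follows from \eqref{gauss} and the identity $\sum_{j=1}^{k-1}\chi^j(c/a)=k1_{cH}(a)-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thnorm}]
Take $p$ and $c$ from Lemma~\ref{uniform}. The matrix $\mathcal A(x,y)=1_{cH}(x-y)$ is symmetric because $-1\in H$. By \eqref{period},
\[
|\Delta(x,y)|\le p^{-1/2}\bigl(k\mathcal A(x,y)+1+\eta\bigr).
\]
The eigenvalue of $\mathcal A$ on the constant functions is $m$. Its other eigenvalues are
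\[
\sum_{h\in H}\psi(c\xi h)=\frac{\G(c\xi)-1}{k}\le\frac{(1+\eta)\sqrt p}{k}\qquad(\xi\ne0),
\]
again by \eqref{period}. Some of them are close to $-(k-1)\sqrt p/k$, but only the upper bound is needed. For any $f\in\mathbb C^{\F}$,
\[
k\bigl\langle\mathcal A|f|,|f|\bigr\rangle\le(1+\eta)\sqrt p\,\|f\|^2+\frac{km}{p}\|f\|_1^2.
\]
Since $km<p$, we conclude that
\[
|\langle\Delta f,f\rangle|\le(1+\eta)\|f\|^2+(2+\eta)p^{-1/2}\|f\|_1^2.
\]
If $f$ is supported on $T$, then $\|f\|_1^2\le|T|\|f\|^2$, and \eqref{norm} follows.
\end{proof}

\end{document}
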